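\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\Sd}{S_d^+}
\newcommand{\prd}{\mathscr{P}^2(\mathbb{R}^d)}
\newcommand{\Leb}{\mathscr{L}^1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Div}{\operatorname{div}}

\title{Time regularity for Fokker-Planck-Kolmogorov inclusions:\\ the exponents $1/2$, $3/4$ and $1$}
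\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how rough a solution of a mean field Fokker-Planck-Kolmogorov inclusion can be as a curve in the quadratic Wasserstein space. When the drift and the volatility grow at most linearly, we show that the usual square root bound on the increments improves to $o(|h|^{1/2})$ at almost every time, and that every solution has zero quadratic variation. If, in addition, the volatility is single-valued and Lipschitz, possibly degenerate, then the solutions are locally $3/4$-H\"older for positive times. Finally, for a fixed convex compact constraint shifted by a Lipschitz mean field drift, we compute the critical variation exponent of the solution set. It equals $1$, $4/3$ or $2$. In the last two cases, it is the exponent of a Baire-typical solution on every time interval.

\medskip\noindent\textbf{MSC:} 34G25, 35Q84, 49Q22, 60H10.
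\end{abstract}

\section{Introduction}
This paper is concerned with the regularity in time of solutions to the Fokker-Planck-Kolmogorov (FPK) inclusions of the mean field type introduced by Averboukh~\cite{Av}. Such an inclusion is determined by sets $F(t,x,m)$ of admissible drift vectors and diffusion matrices. A flow of probabilities $(m_t)_{t\in[0,T]}$ is a solution if
\begin{equation}\label{eq:FPK}
\partial_tm_t+\Div(b\,m_t)-\frac12\sum_{i,j=1}^d\partial_i\partial_j(A_{ij}m_t)=0
\end{equation}
for some Borel coefficients subject to
\begin{equation}\label{eq:constraint}
(b(t,x),A(t,x))\in F(t,x,m_t)\qquad m_t(dx)\,dt\text{-a.e.}
\end{equation}
The existence and compactness theorems of~\cite{Av} draw their equicontinuity from the estimate
\begin{equation}\label{eq:half}
W_2(m_s,m_t)\le C|t-s|^{1/2}
\end{equation}
(see~\cite[\S5.1]{Av}). It is obtained by following a single diffusing particle, for which the exponent $1/2$ is optimal. The Wasserstein distance, however, ignores the identity of the particles. For instance, the heat flow is locally Lipschitz for $t>0$. On the other hand, an inclusion allows the coefficients to oscillate on arbitrarily fine scales. Our question is how rough its solutions really are.

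The answer is already visible for three control systems in the plane, where $|\beta_t|\le1$ and $1\le\sigma_t\le2$:
\[
dX_t=\beta_t\,dt+dB_t;\qquad\quad dX^1_t=dB^1_t,\ \ dX^2_t=\beta_t\,dt;\qquad\quad dX_t=\sigma_t\,dB_t.
\]
Their flows of marginals have the critical H\"older exponents $1$, $3/4$ and $1/2$ respectively. The middle value can be understood as follows. Within a time $H$, the control can sort the particles into horizontal layers at a distance of order $H$ from each other, according to a pattern of wavelength $\sqrt H$ in the first coordinate. Over a time $h\ll H$, the noise erases the fraction $h/H$ of this pattern. To restore it, one may shift all the mass horizontally by $h/\sqrt H$, or carry the fraction $h/H$ of the mass to the next layer. The quadratic costs $h^2/H$ and $hH$ balance when both are equal to $h^{3/2}$.

We prove three results, all under linear growth of the drift and the volatility. First, every solution satisfies $W_2(m_t,m_{t+h})=o(|h|^{1/2})$ for a.e.\ $t$ and has zero quadratic variation. This requires neither ellipticity nor continuity of the coefficients. Second, if the volatility is single-valued and Lipschitz, then~\eqref{eq:half} holds with the exponent $3/4$ away from $t=0$. The drift may be merely measurable, and the noise may degenerate. Third, we treat the case where $F$ is a fixed convex compact set shifted by a Lipschitz mean field drift. Here the infimum of those $p\ge1$ for which all solutions have finite $p$-variation is $1$, $4/3$ or $2$, according to an algebraic criterion. In the last two cases, a typical solution shows that our almost everywhere estimates cannot be improved at all.

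Let us place these results in the literature. Absolutely continuous curves in the Wasserstein space are described by continuity equations~\cite[Chapter~8]{AGS}, and first order inclusions are studied within this class~\cite{BF}. For a Brownian motion with a drift of finite energy, absolute continuity for positive times follows from F\"ollmer's entropy method~\cite{Fo}; see also~\cite[\S7.4]{BKRS}. Related gradient bounds for degenerate equations with regular coefficients and densities appear in the theory of time reversal~\cite{HP}. The representation of diffusion marginals by ordinary differential equations was recently examined in~\cite{Cont}. Wasserstein curves of lower regularity were studied by Abedi~\cite{Ab1,Ab2}. In particular, for FPK equations, possibly with common noise, whose coefficients are $p$-integrable, he obtains the H\"older exponent $\frac12-\frac1{2p}$ in $W_p$ \cite[Corollary~1.8]{Ab2}. We know of no earlier improvement of~\eqref{eq:half} for degenerate equations with a general measurable drift, even when $F$ is single-valued.

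Several of our tools are borrowed. Freezing the coefficients shortly before the time of observation is the method that Fournier and Printems~\cite{FP} used to obtain densities; it was developed further in~\cite{DR,BC}. Our dual bound for $W_2$ refines an inequality of Rio~\cite{Rio}, extended to all dimensions by Bo\l botowski and Bouchitt\'e~\cite{BB}, and its proof uses the regularization of Lasry and Lions~\cite{LL}. The case of the exponent $1$ combines the entropy method with a commutator bound in the spirit of~\cite{DL}. The use of Baire category for differential inclusions goes back to~\cite{Ce,DP}.

The paper proceeds as follows. Section~\ref{sect:prel} collects notation and standard facts, and Section~\ref{sect:main} states the theorems. The dual bound is derived in Section~\ref{sect:dual}. In Section~\ref{sect:ito}, we estimate the marginals of It\^o processes. These estimates are applied to FPK inclusions in Section~\ref{sect:upper}. Rough solutions are built in Section~\ref{sect:rough}, and Section~\ref{sect:class} completes the classification.

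\section{Preliminaries}\label{sect:prel}
\begin{itemize}
\item The horizon $T>0$ is fixed, and $\Leb$ is the Lebesgue measure on the line. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\Sd$ for the cone of positive semidefinite symmetric $d\times d$ matrices. Positive constants $C$ and $c$ may change from line to line.

\item The space $\prd$ consists of the probabilities $m$ with $\mathcal M_2(m)\triangleq(\int|x|^2m(dx))^{1/2}<\infty$. It carries the quadratic Wasserstein metric $W_2$. The function $W_2^2$ is jointly convex with respect to mixtures.

\item Let $p\ge1$. A flow has \emph{finite $p$-variation} on an interval if the sums $\sum_iW_2^p(m_{t_i},m_{t_{i+1}})$ are bounded over all partitions of this interval. It has \emph{vanishing $p$-variation} if the supremum of these sums over the partitions of mesh less than $\delta$ tends to zero with $\delta$. By default, the interval is $[0,T]$.

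\item A property holds for a \emph{typical} element of a complete metric space if it holds on a countable intersection of open dense sets.

\item An \emph{It\^o process} is a process
\begin{equation}\label{eq:ito}
X_t=X_0+\int_0^tb_u\,du+\int_0^t\sigma_u\,dB_u
\end{equation}
on a filtered space $(\Omega,(\mathcal F_t),\Prob)$. Here $B$ is a $d$-dimensional $(\mathcal F_t)$-Brownian motion, $X_0\in L^2$ is $\mathcal F_0$-measurable, and $b,\sigma$ are progressively measurable. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$. After conditioning on an event from $\mathcal F_0$, $B$ is still a Brownian motion and~\eqref{eq:ito} still holds.

\item Let $y$ be a measurable process that is bounded in $L^q(\Omega)$, $q<\infty$. By the differentiation theorem for Bochner integrals, a.e.\ $t_0\in(0,T)$ is a \emph{Lebesgue point} of $y$ in $L^q$, that is, $\int_{t_0-r}^{t_0+r}\|y_u-y_{t_0}\|_q^k\,du=o(r)$ for $k=1,2$.

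\item We use the superposition principle in the following form (see \cite[Theorem~2.5]{Tr} and \cite[\S5.4]{KS}). Let $(m_t)\in C([0,T];\prd)$ solve~\eqref{eq:FPK}, where $\int_0^T\!\int(|b|+|A|)\,dm_t\,dt<\infty$ and $A=\sigma\sigma^\top$ for a Borel function $\sigma$. Then there is an It\^o process with the coefficients $b(t,X_t)$, $\sigma(t,X_t)$ such that $\Law(X_t)=m_t$ for all $t$.

\item If a narrowly continuous flow in $\prd$ satisfies $\partial_tm_t+\Div(v_tm_t)=0$ and the function $t\mapsto\|v_t\|_{L^2(m_t)}$ is integrable, then, by \cite[Theorem~8.3.1]{AGS},
\begin{equation}\label{eq:speed}
W_2(m_s,m_t)\le\int_s^t\|v_u\|_{L^2(m_u)}\,du.
\end{equation}
\end{itemize}

\section{Main results}\label{sect:main}
Consider a multivalued mapping $F:[0,T]\times\rd\times\prd\rightrightarrows\rd\times\Sd$. The notion of solution is taken from~\cite{Av}, with continuity included in the definition.

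\begin{definition}
A flow $(m_t)\in C([0,T];\prd)$ is a solution of the FPK inclusion if there are Borel functions $b$ and $A$ such that~\eqref{eq:constraint} holds and~\eqref{eq:FPK} is satisfied in the sense of distributions on $(0,T)\times\rd$. The set of solutions with $m_0=\nu$ is denoted by $\mathcal S_F(\nu)$ and is equipped with the uniform metric.
\end{definition}

Of the assumptions made in~\cite{Av}, the first theorem needs only the growth condition.

\begin{hypothesis}\label{hyp:growth}
The values of $F$ are nonempty, and there is a constant $C_F$ such that all $(\beta,\Sigma)\in F(t,x,m)$ satisfy
\[
|\beta|\le C_F(1+|x|+\mathcal M_2(m)),\qquad|\Sigma|\le C_F(1+|x|^2+\mathcal M_2^2(m)).
\]
\end{hypothesis}

\begin{theorem}\label{th:half}
Under Hypothesis~\ref{hyp:growth}, every solution has vanishing $2$-variation and satisfies
\[
\lim_{h\to0}\frac{W_2(m_t,m_{t+h})}{|h|^{1/2}}=0\quad\text{for a.e. }t\in[0,T].
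\]
\end{theorem}

Next, we let only the drift be multivalued.

\begin{hypothesis}\label{hyp:sigma}
There are constants $\alpha\in(0,1]$, $C_\sigma$ and an $\mathbb R^{d\times d}$-valued function $\sigma$ such that $\Sigma=\sigma\sigma^\top(t,x,m)$ for all $(\beta,\Sigma)\in F(t,x,m)$, and
\[
|\sigma(t,x,m)-\sigma(t',x',m')|\le C_\sigma\big(|t-t'|^{1/2}+|x-x'|+W_2(m,m')\big)^\alpha.
\]
\end{hypothesis}

\begin{theorem}\label{th:holder}
Assume Hypotheses~\ref{hyp:growth} and~\ref{hyp:sigma}. Put $\gamma\triangleq\frac{1+2\alpha}{2+2\alpha}$, so that $\gamma=3/4$ for $\alpha=1$. Then every $(m_t)\in\mathcal S_F(\nu)$ has finite $1/\gamma$-variation and satisfies
\begin{equation}\label{eq:holder}
W_2(m_s,m_t)\le C\big((t-s)^\gamma+\sqrt t-\sqrt s\big),\qquad0\le s\le t\le T,
\end{equation}
where $C$ depends only on $d$, $T$, $\alpha$, $C_F$, $C_\sigma$ and $\mathcal M_2(\nu)$. If $\sigma$ is constant, then, moreover, the $4/3$-variation vanishes and $W_2(m_t,m_{t+h})=o(|h|^{3/4})$ for a.e.\ $t$.
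\end{theorem}

The term $\sqrt t-\sqrt s$ is needed already for the heat flow issued from a Dirac measure. The last theorem gives the exact exponent for inclusions of the following form.

\begin{hypothesis}\label{hyp:add}
There are a nonempty convex compact set $U\subset\rd\times\Sd$ and a Lipschitz function $a:[0,T]\times\rd\times\prd\to\rd$ such that
\[
F(t,x,m)=\big\{(a(t,x,m)+\beta,\Sigma):(\beta,\Sigma)\in U\big\}.
\]
\end{hypothesis}

This hypothesis implies Hypothesis~\ref{hyp:growth}. We define
\[
\gamma_U\triangleq\begin{cases}
1/2&\text{if $\Sigma$ takes at least two values on $U$},\\
3/4&\text{if $U=D\times\{\Sigma\}$ with $\Sigma\ne0$ and $D-D\not\subset\operatorname{range}\Sigma$},\\
1&\text{otherwise}.
\end{cases}
\]
The middle case means that there is some noise, while the control also acts in a direction free of noise. It can occur only for $d\ge2$.

\begin{theorem}\label{th:class}
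Assume Hypothesis~\ref{hyp:add}, and let $\nu\in\prd$.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma_U=1$, then every solution has finite $p$-variation for each $p>1$.
\item If $\gamma_U<1$, then every solution has vanishing $1/\gamma_U$-variation and satisfies $W_2(m_t,m_{t+h})=o(|h|^{\gamma_U})$ for a.e.\ $t$.
\item Let $\gamma_U<1$, and let $\omega$ be a positive function with $\omega(h)=o(h^{\gamma_U})$ as $h\downarrow0$. Then a typical element of $\mathcal S_F(\nu)$ satisfies
\begin{equation}\label{eq:typical}
\limsup_{h\downarrow0}\frac{W_2(m_t,m_{t+h})}{\omega(h)}=\infty\quad\text{for a.e. }t\in[0,T].
\end{equation}
Furthermore, a typical element has infinite $p$-variation on every nondegenerate subinterval of $[0,T]$ for every $p\in[1,1/\gamma_U)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By~\eqref{eq:speed}, a typical solution in (iii) satisfies no continuity equation with $\int\|v_t\|_{L^2(m_t)}dt<\infty$ on any time interval. We do not decide whether the exponent in Theorem~\ref{th:holder} is optimal for $\alpha<1$, nor whether one can always take $p=1$ in (i).
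\end{remark}

\section{A dual bound for the Wasserstein distance}\label{sect:dual}
Below we represent the difference of two marginals as a sum of signed measures, one for each time scale. The following bound allows us to estimate $W_2$ term by term. Let $\Psi$ be the set of bounded functions $\psi\in C^1(\rd)$ whose gradient is $4$-Lipschitz.

\begin{proposition}\label{prop:dual}
For all $m,m'\in\prd$,
\[
W_2^2(m,m')\le\sup_{\psi\in\Psi}\bigg\{\int\psi\,d(m'-m)-\frac1{16}\int|\nabla\psi|^2\,d(m+m')\bigg\}.
\]
\end{proposition}

\begin{remark}
Dropping the last integral gives the inequality of \cite[Theorem~3.1]{BB}. We need this integral to absorb errors that are linear in $\nabla\psi$.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
By the Kantorovich duality \cite[Theorem~5.10]{Vi}, $W_2^2(m,m')$ is the supremum of $\int f\,dm'-\int g\,dm$, where $g$ is bounded and continuous and $f(y)=\inf_x[g(x)+|x-y|^2]$. The function $f$ is bounded, and $f-|\cdot|^2$ is concave. Put
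\[
\psi(x)\triangleq\sup_y\big[f(y)-2|x-y|^2\big].
\]
Then $\psi$ is bounded and $\psi+2|\cdot|^2$ is convex. Moreover,
\[
\psi(x)-2|x|^2=\sup_y\big[f(y)-|y|^2-|y-2x|^2\big]
\]
is concave, since the expression in the brackets is jointly concave. Hence $\psi\in\Psi$. For any $x,v\in\rd$,
\[
f(x)\le\psi(x+v)+2|v|^2\le\psi(x)+\nabla\psi(x)\cdot v+4|v|^2.
\]
Furthermore, $g(x)\ge f(y)-|x-y|^2\ge f(y)-2|x+v-y|^2-2|v|^2$ for every $y$. Thus,
\[
g(x)\ge\psi(x+v)-2|v|^2\ge\psi(x)+\nabla\psi(x)\cdot v-4|v|^2.
\]
Choosing $v=\mp\nabla\psi(x)/8$, we get $f\le\psi-|\nabla\psi|^2/16$ and $g\ge\psi+|\nabla\psi|^2/16$. It remains to integrate.
\end{proof}

\section{It\^o processes and bounds for their marginals}\label{sect:ito}
\subsection{Freezing of the coefficients}
Throughout this section, $X$ is an It\^o process, $m_u\triangleq\Law(X_u)$, and
\begin{equation}\label{eq:K}
\|b_u\|_q+\|\sigma_u\|_q\le K\quad\text{for all }u\in[0,T],
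\end{equation}
where $q=2$ or $q=8$. Let $0<t<t+h\le T$. For $\tau\in[h,t/2]$, introduce the $\mathcal F_{t-\tau}$-measurable averages
\[
b^\tau\triangleq\frac1\tau\int_{t-2\tau}^{t-\tau}b_u\,du,\qquad\sigma^\tau\triangleq\frac1\tau\int_{t-2\tau}^{t-\tau}\sigma_u\,du,
\]
the frozen process
\[
X^\tau_u\triangleq X_{t-\tau}+(u-t+\tau)b^\tau+\sigma^\tau(B_u-B_{t-\tau}),
\]
and the error
\[
R_q(\tau)\triangleq\int_{t-\tau}^{t+h}\|b_u-b^\tau\|_q\,du+\bigg(\int_{t-\tau}^{t+h}\|\sigma_u-\sigma^\tau\|_q^2\,du\bigg)^{1/2}.
\]
The Burkholder--Davis--Gundy and Minkowski inequalities give
\begin{equation}\label{eq:frozen}
\|X_u-X^\tau_u\|_q\le CR_q(\tau),\qquad u\in[t-\tau,t+h].
\end{equation}
If $t_0\in[t,t+h]$, then $I\triangleq[t_0-3\tau,t_0+3\tau]\cap[0,T]$ contains $[t-2\tau,t+h]$. Therefore, by the triangle inequality,
\begin{equation}\label{eq:R}
R_q(\tau)\le3\int_I\|b_u-b_{t_0}\|_q\,du+3\bigg(\int_I\|\sigma_u-\sigma_{t_0}\|_q^2\,du\bigg)^{1/2}.
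\end{equation}

\begin{lemma}\label{lm:one}
Let~\eqref{eq:K} hold with $q=2$, and let $t_0\in(0,T)$ be a Lebesgue point of $\sigma$ in $L^2$. Then $W_2(m_{t_0},m_{t_0+h})=o(|h|^{1/2})$ as $h\to0$. The convergence is uniform over all It\^o processes with the same $\sigma$ and $K$.
\end{lemma}
\begin{proof}
Let $h>0$ and $t\in\{t_0-h,t_0\}$. The variable $X^\tau_{t+h}$ has the same law as
\[
X_{t-\tau}+(\tau+h)b^\tau+\sqrt{1+h/\tau}\,\sigma^\tau(B_t-B_{t-\tau}).
\]
The $L^2$-distance from the latter to $X^\tau_t$ is at most $Kh+K(\sqrt{\tau+h}-\sqrt\tau)$. Together with~\eqref{eq:frozen}, this yields
\[
W_2(m_t,m_{t+h})\le CR_2(\tau)+Kh+Kh/\sqrt\tau.
\]
By~\eqref{eq:R}, $R_2(\tau)\le36K\tau+o(\sqrt\tau)$, where the last term is determined by $\sigma$ and $t_0$. Take $\tau=lh$ with a fixed $l\ge1$. The upper limit of $W_2(m_t,m_{t+h})/\sqrt h$ is then at most $K/\sqrt l$, and $l$ is arbitrary.
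\end{proof}

\subsection{The multiscale estimate}
When $R_2(\tau)$ is of order $\tau$, the argument above gives only the exponent $2/3$. To go further, we freeze the coefficients at all dyadic scales between $h$ and some $H\in[h,t/2]$. Put
\[
\lambda\triangleq\sqrt{H/(H+h)},\qquad V\triangleq B_t-B_{t-H},\qquad V'\triangleq\lambda(B_{t+h}-B_{t-H}).
\]
Both $V$ and $V'$ are independent of $\mathcal F_{t-H}$ and have the law $\mathcal N(0,H\mathrm I_d)$. Since $0\le1-\lambda\le h/H$, the difference $V'-V$ is a centered Gaussian vector with covariance at most $2h\mathrm I_d$.

\begin{lemma}\label{lm:gauss}
Let $\tau\in[h,H]$, and let $\Phi:\Omega\times\rd\to\mathbb R$ be bounded and $\mathcal F_{t-\tau}\otimes\mathcal B(\rd)$-measurable. Then, with $C$ depending only on $d$,
\[
|\E\Phi(V')-\E\Phi(V)|\le C\,\frac h\tau\,\big(\|\Phi(V)\|_{4/3}+\|\Phi(V')\|_{4/3}\big).
\]
\end{lemma}
\begin{proof}
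Set $Q\triangleq B_{t-\tau}-B_{t-H}$ and $\tau'\triangleq\lambda^2(\tau+h)\in[\tau,\tau+h]$. Given $\mathcal F_{t-\tau}$, the vectors $V$ and $V'$ have the laws $\mathcal N(Q,\tau\mathrm I_d)$ and $\mathcal N(\lambda Q,\tau'\mathrm I_d)$. Denote their densities by $\pi$ and $\pi'$, and let $\ell\triangleq\log(\pi'/\pi)$. Since $|\pi'-\pi|\le|\ell|(\pi+\pi')$,
\[
|\E\Phi(V')-\E\Phi(V)|\le\E|\Phi(V)\ell(V)|+\E|\Phi(V')\ell(V')|.
\]
By H\"older's inequality, it suffices to show that $\|\ell(V)\|_4+\|\ell(V')\|_4\le Ch/\tau$.

With $z(v)\triangleq(v-Q)/\sqrt\tau$ and $z'(v)\triangleq(v-\lambda Q)/\sqrt{\tau'}$, we have $2\ell=|z|^2-|z'|^2-d\log(\tau'/\tau)$ and
\[
|z'-z|\le\Big(1-\sqrt{\tau/\tau'}\Big)|z|+\frac{(1-\lambda)|Q|}{\sqrt{\tau'}}\le\frac h\tau\bigg(|z|+\frac{|Q|}{\sqrt H}\bigg).
\]
Hence $|\ell|\le C(h/\tau)(1+|z|^2+|Q|^2/H)$. The vectors $Q/\sqrt H$, $z(V)$ and $z(V')=z(V)+(V'-V)/\sqrt\tau$ are centered Gaussian, with covariances bounded by an absolute constant. This gives the required bound.
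\end{proof}

\begin{proposition}\label{prop:multi}
Suppose that
\begin{itemize}
\item condition~\eqref{eq:K} holds with $q=8$;
\item $0<h\le H\le t/2$ and $t+h\le T$;
\item $R_8(\tau)\le\varepsilon\tau^\theta$ for all $\tau\in[h,H]$, where $\varepsilon>0$ and $\theta\in(1/2,1]$.
\end{itemize}
Then, with $C$ depending only on $d$ and $\theta$,
\[
W_2(m_t,m_{t+h})\le C\big(Kh+KhH^{-1/2}+\varepsilon h^{1/2}H^{\theta-1/2}\big).
\]
\end{proposition}
\begin{proof}
Let $\tau_k\triangleq2^{-k}H$ for $k=0,\dots,n$, where $h\le\tau_n<2h$. Put $r_k\triangleq\varepsilon\tau_k^\theta$ and $\varrho\triangleq\varepsilon h^{1/2}H^{\theta-1/2}$. Summing geometric progressions, we find
\begin{equation}\label{eq:sums}
r_n\le C\varrho,\qquad\sum_k\frac h{\tau_k}r_k\le\varrho\sum_k\Big(\frac h{\tau_k}\Big)^{1/2}\le C\varrho,\qquad\sum_k\frac h{\tau_k}r_k^2\le C\varrho^2.
\end{equation}
Consider the random affine maps
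\[
g_k(v)\triangleq X_{t-\tau_k}+\tau_kb^{\tau_k}+\sigma^{\tau_k}\big(v-(B_{t-\tau_k}-B_{t-H})\big).
\]
The map $g_k$ is $\mathcal F_{t-\tau_k}$-measurable. Define
\[
Y_k\triangleq g_k(V)=X_t^{\tau_k},\qquad Y_k'\triangleq g_k(V')=Y_k+\sigma^{\tau_k}(V'-V).
\]
The variables $Y_0$ and $Y_0'$ have the same law. Our aim is to compare the laws of $Y_n$ and $Y'_n$.

Let $i\le k$. The triangle inequality in $L^2([t,t+h];L^8(\Omega))$ gives $\sqrt h\,\|\sigma^{\tau_k}-\sigma^{\tau_i}\|_8\le2r_i$. Using also~\eqref{eq:frozen} and $\|V'-V\|_8\le C\sqrt h$, we obtain
\begin{equation}\label{eq:Y}
\|Y_k-Y_i\|_4+\|Y_k'-Y_i'\|_4\le Cr_i.
\end{equation}
Fix $\psi\in\Psi$. Let $G\triangleq\|\nabla\psi(Y_n)\|_2+\|\nabla\psi(Y_n')\|_2$ and $\Phi_k\triangleq\psi\circ g_k-\psi\circ g_{k-1}$. Then
\[
|\Phi_k(V)|\le|Y_k-Y_{k-1}|\big(|\nabla\psi(Y_n)|+4|Y_n-Y_k|+2|Y_k-Y_{k-1}|\big),
\]
and the same holds with primes. By~\eqref{eq:Y}, the bound $r_{k-1}\le2r_k$ and H\"older's inequality,
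\[
\|\Phi_k(V)\|_{4/3}+\|\Phi_k(V')\|_{4/3}\le Cr_k(G+r_k).
\]
Now apply Lemma~\ref{lm:gauss} to each $\Phi_k$ with $\tau=\tau_k$. In view of~\eqref{eq:sums},
\[
\E\psi(Y_n')-\E\psi(Y_n)=\sum_{k=1}^n\E\big[\Phi_k(V')-\Phi_k(V)\big]\le C\varrho G+C\varrho^2.
\]
Thus, Proposition~\ref{prop:dual} yields
\[
W_2^2(\Law(Y_n),\Law(Y_n'))\le\sup_{G\ge0}\big[C\varrho G+C\varrho^2-G^2/32\big]\le C\varrho^2.
\]

It remains to return to $X$. By~\eqref{eq:frozen} and~\eqref{eq:sums}, $\|X_t-Y_n\|_2+\|X_{t+h}-X^{\tau_n}_{t+h}\|_2\le C\varrho$. Furthermore,
\[
X^{\tau_n}_{t+h}-Y_n'=hb^{\tau_n}+(\lambda^{-1}-1)\sigma^{\tau_n}V'.
\]
Since $\lambda^{-1}-1\le h/H$, the $L^2$-norm of this vector is at most $Kh+CKhH^{-1/2}$.
\end{proof}

\section{Regularity of solutions to the FPK inclusion}\label{sect:upper}
Assume Hypothesis~\ref{hyp:growth}, and let $(m_t)\in\mathcal S_F(\nu)$. The superposition principle provides an It\^o process $X$ with the marginals $m_t$. We take $\sigma_t=\sigma(t,X_t,m_t)$ under Hypothesis~\ref{hyp:sigma}, and $\sigma_t=A^{1/2}(t,X_t)$ otherwise. Gronwall's inequality gives $\mathcal M_2(m_t)\le C(1+\mathcal M_2(\nu))$. Hence, after a change of the coefficients on a null set,
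\begin{equation}\label{eq:linear}
|b_t|+|\sigma_t|\le C_0(1+|X_t|),
\end{equation}
where $C_0$ depends only on $d$, $T$, $C_F$ and $\mathcal M_2(\nu)$.

To have eighth moments, we condition on the size of $X_0$. For each natural $j$ such that $p_j\triangleq\Prob(j-1\le|X_0|<j)>0$, let $\Prob_j$ be the probability conditioned on this event, and let $m^j_t$ be the law of $X_t$ under $\Prob_j$.

\begin{lemma}\label{lm:local}
Let an It\^o process satisfy~\eqref{eq:linear}. Then, under $\Prob_j$,
\[
\|b_t\|_8+\|\sigma_t\|_8\le Cj,\qquad\|X_t-X_s\|_8\le Cj|t-s|^{1/2},
\]
where $C$ depends only on $d$, $T$ and $C_0$. Moreover,
\begin{equation}\label{eq:mix}
W_2^2(m_s,m_t)\le\sum_jp_jW_2^2(m_s^j,m_t^j),\qquad\sum_jp_jj^2\le2+2\|X_0\|_2^2.
\end{equation}
In particular, \eqref{eq:half} holds.
\end{lemma}
\begin{proof}
The Burkholder--Davis--Gundy and Gronwall inequalities, applied to the stopped process, give $\|X_t\|_8\le Cj$ under $\Prob_j$. The first two bounds follow. Inequalities~\eqref{eq:mix} are due to the convexity of $W_2^2$ and to the bound $j\le1+|X_0|$, valid $\Prob_j$-a.s.
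\end{proof}

\begin{lemma}\label{lm:var}
A flow satisfying~\eqref{eq:holder} with some $\gamma\in(0,1)$ has finite $1/\gamma$-variation. If, in addition, $W_2(m_t,m_{t+h})=o(|h|^\gamma)$ for a.e.\ $t$, then this variation vanishes.
\end{lemma}
\begin{proof}
Let $p\triangleq1/\gamma$. For $0\le t-s\le\delta$, estimate~\eqref{eq:holder} implies
\[
W_2^p(m_s,m_t)\le C\big(t-s+\delta^{(p-1)/2}(\sqrt t-\sqrt s)\big).
\]
Taking $\delta=T$ proves the first claim. Now fix $\varepsilon>0$. Let $E_\delta$ be the set of $t$ such that $W_2(m_t,m_u)\le\varepsilon|t-u|^\gamma$ whenever $|t-u|<\delta$. These sets are closed, and $\Leb(E_\delta)\to T$ as $\delta\downarrow0$. In a partition of mesh less than $\delta$, the intervals that meet $E_\delta$ contribute at most $(2\varepsilon)^pT$. The others contribute at most $C(T-\Leb(E_\delta)+\delta^{(p-1)/2}\sqrt T)$. Let $\delta\to0$ and then $\varepsilon\to0$.
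\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:half}]
By~\eqref{eq:linear}, condition~\eqref{eq:K} holds with $q=2$. Apply Lemma~\ref{lm:one}, and then Lemma~\ref{lm:var} with $\gamma=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:holder}]
We work under $\Prob_j$, where~\eqref{eq:K} holds with $q=8$ and $K=Cj$. Hypothesis~\ref{hyp:sigma} and Lemma~\ref{lm:local} give $\|\sigma_u-\sigma_t\|_8\le Cj|u-t|^{\alpha/2}$. Hence~\eqref{eq:R} yields
\[
R_8(\tau)\le Cj\tau^\theta,\qquad\theta\triangleq(1+\alpha)/2.
\]
Notice that $\gamma=1-1/(4\theta)$. We claim that
\begin{equation}\label{eq:holderj}
W_2(m^j_t,m^j_{t+h})\le Cj\big(h^\gamma+\sqrt{t+h}-\sqrt t\big).
\end{equation}
If $h\ge1$ or $t\le2h$, the expression in the parentheses is at least $\sqrt h/4$, and Lemma~\ref{lm:local} suffices. Otherwise, use Proposition~\ref{prop:multi} with $H\triangleq\min\{h^{1/(2\theta)},t/2\}\ge h$. It gives~\eqref{eq:holderj}, because $h\le h^\gamma$, $h^{1/2}H^{\theta-1/2}\le h^\gamma$ and
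\[
hH^{-1/2}\le h^\gamma+h\sqrt{2/t}\le h^\gamma+C(\sqrt{t+h}-\sqrt t).
\]
Now~\eqref{eq:mix} implies~\eqref{eq:holder}.

Let $\sigma$ be constant, so that we may take $\alpha=1$. Almost every $t_0\in(0,T)$ is a Lebesgue point of $b$ in $L^8(\Prob_j)$ for all $j$. Fix such a point, an index $j$ and $\varepsilon\in(0,1)$. Let $t\in\{t_0-h,t_0\}$ and $H\triangleq\sqrt h/\varepsilon$. For small $h$, we have $h\le H\le t/2$, and~\eqref{eq:R} gives $R_8(\tau)\le\varepsilon\tau$ on $[h,H]$. By Proposition~\ref{prop:multi} with $\theta=1$,
\[
W_2(m^j_t,m^j_{t+h})\le Cj\big(h+\sqrt\varepsilon\,h^{3/4}\big).
\]
Thus, $h^{-3/2}W_2^2(m^j_t,m^j_{t+h})\to0$ for each $j$. By~\eqref{eq:holderj}, these ratios are bounded by $C(t_0)j^2$. Dominated convergence in~\eqref{eq:mix} shows that $W_2(m_t,m_{t+h})=o(h^{3/4})$. The statements on the variation follow from Lemma~\ref{lm:var}.
\end{proof}

\section{Construction of rough solutions}\label{sect:rough}
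From now on, Hypothesis~\ref{hyp:add} is in force. A \emph{control} is a progressively measurable process $(\beta_t,\Sigma_t)$ with values in $U$. By the superposition principle, each $(m_t)\in\mathcal S_F(\nu)$ is the flow of marginals of a process satisfying
\begin{equation}\label{eq:control}
dX_t=\big[a(t,X_t,\Law(X_t))+\beta_t\big]dt+\Sigma_t^{1/2}dB_t,\qquad\Law(X_0)=\nu,
\end{equation}
for some control. Conversely, since $a$ is Lipschitz, \eqref{eq:control} has a unique solution for any $X_0$, $B$ and control. Its marginals belong to $\mathcal S_F(\nu)$. Indeed, by It\^o's formula, they satisfy~\eqref{eq:FPK} with
\[
b(t,x)=a(t,x,m_t)+\E[\beta_t\,|\,X_t=x],\qquad A(t,x)=\E[\Sigma_t\,|\,X_t=x],
\]
while $U$ is closed and convex. All these processes obey~\eqref{eq:linear} with a common constant. If $X'$ corresponds to the same $X_0$, $B$ and to another control $(\beta',\Sigma')$, then Gronwall's inequality gives
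\begin{equation}\label{eq:stab}
\sup_t\|X_t-X'_t\|_2^2\le C\,\E\int_0^T\Big(|\beta_t-\beta'_t|^2+\big|\Sigma_t^{1/2}-(\Sigma'_t)^{1/2}\big|^2\Big)dt.
\end{equation}

The next lemma describes how the noise erases a pattern of wavelength $\sqrt H$.

\begin{lemma}\label{lm:osc}
Let $X$ be an It\^o process satisfying~\eqref{eq:K} with $q=2$. Let $[s,s+H]\subset[0,T]$, $\xi\in\rd$, $\vartheta\in\mathbb R$ and $Y_t\triangleq H^{-1/2}\xi\cdot X_t+\vartheta$.
\begin{enumerate}[label=(\alph*)]
\item The phase $\vartheta$ can be chosen so that $\E(\cos Y_s)^+\ge\max\{1/4,\E(\cos Y_s)^-\}$.
\item Let $\zeta$ be $\mathcal F_s$-measurable with $|\zeta|\le1$. Assume that, on $\{\zeta\ne0\}$, $|\sigma_t^\top\xi|^2$ equals a constant $\mu\in[0,1]$ for $t\in[s,s+H)$. Then $\varphi(t)\triangleq\E[\zeta\cos Y_t]$ is absolutely continuous on $[s,s+H]$ and, a.e.\ on this interval,
\[
\Big|\varphi'(t)+\frac\mu{2H}\exp\Big(-\frac{\mu(t-s)}{2H}\Big)\varphi(s)\Big|\le2K|\xi|H^{-1/2}.
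\]
\end{enumerate}
\end{lemma}
\begin{proof}
The values of $\E(\cos Y_s)^+$ at $\vartheta=0,\pi/2,\pi,3\pi/2$ add up to at least $1$. Shifting $\vartheta$ by $\pi$ interchanges the positive and negative parts. So the phase giving the largest of the four values satisfies (a).

By It\^o's formula, $|\varphi'+\mu\varphi/(2H)|\le K|\xi|H^{-1/2}$. Hence $\varphi(t)$ differs from $\exp(-\mu(t-s)/(2H))\varphi(s)$ by at most $K|\xi|H^{1/2}$. These two bounds give (b).
\end{proof}

\begin{proposition}\label{prop:rough}
Let $\gamma_U<1$, $(m_t)\in\mathcal S_F(\nu)$ and $\delta\in(0,T)$. Then there are $c>0$, numbers $h_n\downarrow0$ and flows $(m^n_t)\in\mathcal S_F(\nu)$ such that, for all large $n$,
\begin{itemize}
\item $\sup_tW_2(m^n_t,m_t)\le\delta$;
\item $\Leb\big\{t\in[0,T-h_n]:W_2(m^n_t,m^n_{t+h_n})\ge ch_n^{\gamma_U}\big\}\ge T-\delta$.
\end{itemize}
\end{proposition}

In both cases, we represent $(m_t)$ by~\eqref{eq:control} and modify the control. We divide $[0,T]$ into \emph{cells} $[s,s+H]$ of equal length, and build the new process $X^n$, with marginals $m^n_t$, one cell after another. The process $Y$ from Lemma~\ref{lm:osc} always refers to $X^n$ and to the current cell. Constants may depend on $(m_t)$ and $\delta$, but not on $n$, the cell or $t$.

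\begin{proof}[Proof of Proposition~\ref{prop:rough} for $\gamma_U=1/2$]
Choose $(\beta^0,\Sigma^0),(\beta^1,\Sigma^1)\in U$ and $\xi\in\rd$ with
\[
\mu_0\triangleq\xi\cdot\Sigma^0\xi<\xi\cdot\Sigma^1\xi=1.
\]
Enlarging the probability space, take $\Gamma\in\mathcal F_0$ with $\Prob(\Gamma)=\varepsilon\in(0,1)$. We keep the original control outside $\Gamma$. By~\eqref{eq:stab}, the first assertion holds if $\varepsilon$ is small enough. Fix such an $\varepsilon$, and denote by $\widetilde\E$ the expectation conditioned on $\Gamma$.

Let $H\triangleq T/n$. At the beginning $s$ of a cell, choose the phase by Lemma~\ref{lm:osc}(a), applied under $\Prob(\cdot|\Gamma)$. Thus, $P_\pm\triangleq\widetilde\E(\cos Y_s)^\pm$ satisfy $P_+\ge\max\{1/4,P_-\}$. On $\Gamma$, use throughout the cell the control $(\beta^1,\Sigma^1)$ if $\cos Y_s>0$, and $(\beta^0,\Sigma^0)$ otherwise. Apply Lemma~\ref{lm:osc}(b) to the indicators of these two events. With $u\triangleq(t-s)/H\in[0,1]$, we obtain
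\[
\frac d{dt}\widetilde\E\cos Y_t\le-\frac{P_+e^{-u/2}-P_-\mu_0e^{-\mu_0u/2}}{2H}+\frac C{\sqrt H}\le-\frac{1-\mu_0}{32H}+\frac C{\sqrt H}.
\]
Here we used that the derivative of $\mu\mapsto\mu e^{-\mu u/2}$ is at least $1/4$ on $[0,1]$. For large $n$, the right-hand side does not exceed $-c/H$.

Put $h=h_n\triangleq\delta H/(2T)$. The times $t$ for which $[t,t+h]$ lies in one cell form a set of measure $T-\delta/2$. For such $t$, integrate the $|\xi|H^{-1/2}$-Lipschitz function $\cos(H^{-1/2}\xi\cdot x+\vartheta)$ against $m^n_t-m^n_{t+h}$. Separating the contributions of $\Gamma$ and of its complement, we get
\[
W_2(m^n_t,m^n_{t+h})\ge c\,\varepsilon\,hH^{-1/2}-W_2(\widehat m^n_t,\widehat m^n_{t+h}),
\]
where $\widehat m^n_t$ is the law of $X^n_t$ conditioned on $\Omega\setminus\Gamma$. The first term is a fixed positive multiple of $\sqrt{h_n}$. Under this conditioning, the volatility of $X^n$ does not depend on $n$, and the drifts are uniformly bounded in $L^2$. By Lemma~\ref{lm:one}, $h_n^{-1/2}W_2(\widehat m^n_t,\widehat m^n_{t+h_n})$ tends to zero for a.e.\ $t$, hence in measure. This proves the second assertion.
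\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rough} for $\gamma_U=3/4$]
Now $U=D\times\{\Sigma\}$. Choose $\beta^0,\beta^1\in D$ and $e,\xi\in\rd$ with
\[
\Sigma e=0,\qquad e\cdot(\beta^1-\beta^0)=2,\qquad\xi\cdot\Sigma\xi=1.
\]

\emph{Step 1: choice of the parameters.} The process $\beta$ can be approximated in $L^2(dt\otimes\Prob)$ by an adapted process $\bar\beta$ that takes finitely many values in $D$ and is constant on each interval $[iT/l,(i+1)T/l)$, for some $l$. To see this, average $\beta$ over the preceding interval and round the result to a finite net in $D$. By~\eqref{eq:stab}, we can fix $\bar\beta$ and an integer $M\ge3T/\delta$ with the following property: any control that coincides with $\bar\beta$ outside a set of times of measure $T/M$ generates a flow within the distance $\delta$ of $(m_t)$.

Let $\mathcal V$ be the finite set of values of $e\cdot\bar\beta$. The function
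\[
\Delta(u)\triangleq\dist(2\Z+u\mathcal V,\;2\Z+1+u\mathcal V)=\min_{v,v'\in\mathcal V}\dist\big(u(v-v'),2\Z+1\big)
\]
is continuous and has finitely many zeros in $[0,M]$. Fix $\kappa>0$ such that $\Leb\{u\in[0,M]:\Delta(u)<3\kappa\}\le1$. Finally, put
\[
H\triangleq\frac T{nl},\qquad\eta\triangleq\frac HM,\qquad h=h_n\triangleq H^2.
\]

\emph{Step 2: sorting.} At the beginning $s$ of a cell, choose the phase by Lemma~\ref{lm:osc}(a). Let $\zeta\triangleq1$ if $\cos Y_s\ge0$, and $\zeta\triangleq-1$ otherwise. On $[s,s+\eta)$, use the first point $\beta^*$ of the segment $[\beta^0,\beta^1]$ for which
\[
Z\triangleq\eta^{-1}e\cdot X^n_s+e\cdot\beta^*
\]
is an even integer if $\zeta=1$, and an odd integer if $\zeta=-1$. This point exists because $e\cdot(\beta^1-\beta^0)=2$, and it is $\mathcal F_s$-measurable. On the rest of the cell, use $\bar\beta$. By Step~1, the first assertion holds.

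Let $\varphi(t)\triangleq\E[\zeta\cos Y_t]$. Since $\varphi(s)\ge1/4$, Lemma~\ref{lm:osc}(b) with $\mu=1$ gives $\varphi'\le-1/(16H)$ on the cell for large $n$. Hence,
\begin{equation}\label{eq:drop}
\varphi(t)-\varphi(t+h)\ge H/16\quad\text{if }[t,t+h]\subset[s,s+H].
\end{equation}
Call a time $t=s+\eta+u\eta$ \emph{good} if $u\ge0$, $t+h\le s+H$ and $\Delta(u)\ge3\kappa$. For large $n$, the other times of the cell have measure at most $2\eta+h\le3\eta$. So the good times have total measure at least $T-\delta$. Fix a good time $t$.

\emph{Step 3: separation of the layers.} Let $z(x)\triangleq e\cdot x-(t-s)\,e\cdot a(s,x,m^n_s)$ and
\[
\begin{split}
\Lambda^{1}&\triangleq\{x:\dist(z(x)/\eta,\,2\Z+u\mathcal V)\le\kappa\},\\
\Lambda^{-1}&\triangleq\{x:\dist(z(x)/\eta,\,2\Z+1+u\mathcal V)\le\kappa\}.
\end{split}
\]
For large $n$, the function $z$ is $2|e|$-Lipschitz. Therefore,
\begin{equation}\label{eq:gap}
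\dist(\Lambda^1,\Lambda^{-1})\ge\kappa\eta/(2|e|)=cH.
\end{equation}
Let $t'\in\{t,t+h\}$, and let $b^n$ be the full drift of $X^n$. Since $e\cdot X^n$ has no martingale part,
\[
z(X^n_{t'})-\eta(Z+u\,e\cdot\bar\beta_s)=\int_s^te\cdot\big[a(r,X^n_r,m^n_r)-a(s,X^n_{t'},m^n_s)\big]dr+\int_t^{t'}e\cdot b^n_r\,dr.
\]
By Lemma~\ref{lm:local}, the norm of the right-hand side in $L^4(\Prob_j)$ is at most $CjH^{3/2}$. Markov's inequality now gives
\begin{equation}\label{eq:escape}
\Prob(X^n_{t'}\notin\Lambda^\zeta)\le C\sum_jp_j\min\{1,j^4H^2\}=o(H).
\end{equation}
The last equality follows by dominated convergence, since $H^{-1}\min\{1,j^4H^2\}\le j^2$. This bound does not depend on $s$ and $t$.

\emph{Step 4: the lower bound.} Define
\[
f(x)\triangleq\big(\mathbf 1_{\Lambda^1}(x)-\mathbf 1_{\Lambda^{-1}}(x)\big)\cos(H^{-1/2}\xi\cdot x+\vartheta).
\]
By~\eqref{eq:escape}, $\int f\,dm^n_{t'}=\varphi(t')+o(H)$. If $x,x'\in\Lambda^1\cup\Lambda^{-1}$, then
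\[
|f(x)-f(x')|\le CH^{-1/2}|x-x'|+CH^{-2}|x-x'|^2.
\]
Indeed, the first term suffices when the points lie in the same set. Otherwise, the second term suffices by~\eqref{eq:gap}. An optimal coupling of $m^n_t$ and $m^n_{t+h}$ gives mass $o(H)$ to the remaining pairs, and $|f|\le1$. Integrating against this coupling and using~\eqref{eq:drop}, we obtain, for $w\triangleq H^{-3/2}W_2(m^n_t,m^n_{t+h})$,
\[
H/16\le CH(w+w^2)+o(H).
\]
Hence $w\ge c$ for large $n$. Since $H^{3/2}=h^{3/4}$, the proof is complete.
\end{proof}

\section{The critical exponent}\label{sect:class}
It remains to treat the controls that act only in the directions of the noise, and to carry out the category argument.

\begin{lemma}\label{lm:entropy}
Let $U=D\times\{\Sigma\}$ with $D-D\subset\operatorname{range}\Sigma$, and let $(m_t)\in\mathcal S_F(\nu)$. Then there is $C$ such that, for every $n$ and any nonoverlapping intervals $[s_i,t_i]\subset[0,T]$, $i=1,\dots,n$,
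\[
\sum_{i=1}^nW_2(m_{s_i},m_{t_i})\le C\sqrt{1+\log n}.
\]
\end{lemma}
\begin{proof}
Put $\sigma\triangleq\Sigma^{1/2}$, fix $\beta^0\in D$, and let $a_t(x)\triangleq a(t,x,m_t)+\beta^0$. Equation~\eqref{eq:control} takes the form
\[
dX_t=[a_t(X_t)+\sigma w_t]\,dt+\sigma\,dB_t
\]
with a bounded process $w$. Let $L$ be a Lipschitz constant of the functions $a_t$. The laws of $X_t$ conditioned on $\{|X_0|\le R\}$ converge to $m_t$ in $W_2$ as $R\to\infty$, and their second moments are uniformly bounded. The constant $C$ below depends on the initial law only through its second moment. So, keeping $a_t$ fixed, we may assume that $X_0$ is bounded. Then $\sup_t|X_t|$ has Gaussian tails.

Let $r\in(0,1]$, and let $N$ be an independent standard Gaussian vector. Denote by $\rho_t$ the density of $Y_t\triangleq X_t+rN$. By It\^o's formula, $\partial_t\rho_t+\Div(v_t\rho_t)=0$, where
\[
v_t\triangleq\bar a_t+\sigma\bar w_t-\tfrac12\Sigma\nabla\log\rho_t,\qquad\bar a_t(y)\triangleq\E[a_t(X_t)|Y_t=y],\qquad\bar w_t(y)\triangleq\E[w_t|Y_t=y].
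\]
Put $S(t)\triangleq-\int\rho_t\log\rho_t$ and $J(t)\triangleq\int|\sigma\nabla\log\rho_t|^2\rho_t$. For fixed $r$, the functions $\rho_t$, $v_t\rho_t$ and their spatial derivatives have Gaussian decay, uniformly in $t$. By Jensen's inequality, $|\log\rho_t|$ grows at most quadratically. Moreover, $\nabla\log\rho_t(Y_t)=-\widehat N/r$, where $\widehat N\triangleq\E[N|Y_t]\in L^2$. These facts justify differentiation and integration by parts, which give
\[
S'(t)=-\int v_t\cdot\nabla\rho_t\ge\tfrac12J(t)-C\sqrt{J(t)}+r^{-1}\E\big[a_t(X_t)\cdot\widehat N\big].
\]
Since $\E[a_t(X_t)\cdot N]=0$ and $\E[a_t(Y_t)\cdot(N-\widehat N)]=0$,
\[
\big|\E[a_t(X_t)\cdot\widehat N]\big|=\big|\E\big[(a_t(Y_t)-a_t(X_t))\cdot(N-\widehat N)\big]\big|\le Lrd.
\]
Thus, $S'\ge J/4-C$. By concavity, $S(0)$ is at least the entropy of $rN$, so $S(0)\ge d\log r$. The bound on the second moment gives $S(T)\le C$. Consequently,
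\[
\int_0^TJ(t)\,dt\le C(1+\log(1/r)).
\]
Now $\|v_t\|_{L^2(\rho_t)}\le C(1+\sqrt{J(t)})$ and $W_2(m_t,\rho_t)\le r\sqrt d$. By~\eqref{eq:speed},
\[
\sum_{i=1}^nW_2(m_{s_i},m_{t_i})\le2nr\sqrt d+C\sqrt{1+\log(1/r)}.
\]
Take $r=1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:class}]
Let $\gamma_U=1$. If $U=D\times\{0\}$, every solution is Lipschitz by~\eqref{eq:speed}. Otherwise, Lemma~\ref{lm:entropy} applies. It shows that, in any partition, the $n$-th largest increment is at most $Cn^{-1}\sqrt{1+\log n}$. This sequence is $p$-summable for each $p>1$, which proves (i).

Statement (ii) follows from Theorem~\ref{th:half} if $\gamma_U=1/2$, and from the last part of Theorem~\ref{th:holder} if $\gamma_U=3/4$.

We turn to (iii). The space $\mathcal S_F(\nu)$ is nonempty by Section~\ref{sect:rough}, and it is compact by~\cite[\S3]{Av}. We need only its completeness, which can be seen directly. If solutions $(m^n_t)$ with the coefficients $(a+\beta^n,\Sigma^n)$ converge uniformly, then the images of $m^n_t(dx)\,dt$ under $(\mathrm{Id},\beta^n,\Sigma^n)$ are tight on $[0,T]\times\rd\times U$. The conditional barycenters, given $(t,x)$, of a limit point lie in $U$ and supply admissible coefficients for the limiting flow.

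For a natural $k$, let $\mathcal O_k$ be the set of $(m_t)\in\mathcal S_F(\nu)$ such that, for some $h\in(0,1/k)$,
\[
\Leb\big\{t\in[0,T-h]:W_2(m_t,m_{t+h})>k\omega(h)\big\}>T-2^{-k}.
\]
This set is open by Fatou's lemma. It is dense by Proposition~\ref{prop:rough} with $\delta<2^{-k}$, since $ch_n^{\gamma_U}>k\omega(h_n)$ for large $n$. By the Borel--Cantelli lemma, every element of $\bigcap_k\mathcal O_k$ satisfies~\eqref{eq:typical}.

Finally, let a flow satisfy~\eqref{eq:typical} with $\omega(h)=h^{\gamma_U}/(1+|\log h|)$. Fix $p\in[1,1/\gamma_U)$, a nondegenerate interval $I\subset[0,T]$ and $R>0$. Since $\omega^p(h)/h\to\infty$, almost every $t\in I$ is the left endpoint of arbitrarily short intervals $[t,t+h]\subset I$ with $W_2^p(m_t,m_{t+h})\ge Rh$. By Vitali's covering theorem, there are finitely many disjoint intervals of this kind whose total length is at least $\Leb(I)/2$. The corresponding sum is at least $R\Leb(I)/2$. As $R$ is arbitrary, the $p$-variation on $I$ is infinite.
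\end{proof}

\end{document}
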